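# On stable points, countably many faces, and convex duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable points of a convex function, in the sense of Stoer and Witzgall, can take over the role of relative interior points in convex duality. We determine which sets are sets of stable points. First, the stable points of any convex function on $\mathcal R^n$ are shown to fill the relative interiors of a countable, upward closed family of faces of its domain. Then, on every convex $F_\sigma$ domain, each nonempty family of this kind is realized by a closed convex function. It follows that a convex cone is the barrier cone of a closed convex set with only closed linear images if and only if it has countably many faces. Finally, the same condition characterizes the domains on which some convex objective has Lagrange multipliers under all linear perturbations and all linear equality constraints with finite optimal value.

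**Mathematics Subject Classifications.** 90C46, 90C25, 52A41, 52A20.

## 1 Introduction

Stability conditions ask the Hahn–Banach theorem to remain true for a convex function that may take the value $+\infty$. They serve as constraint qualifications in the duality theory of Stoer and Witzgall [11]. Ujvári [13] rewrote them as closedness conditions on linear images of the epigraph of the conjugate function. These descriptions test a given point of a given function. Here we ask what the set of all stable points can look like.

We need some notation. A convex function is a map $h:\mathcal R^n\to\mathcal R\cup\{+\infty\}$ whose domain $F(h):=\{x:h(x)<+\infty\}$ is nonempty. We write ri, cl, aff and conv for the relative interior, closure, affine hull and convex hull, and $\operatorname{rec}C$ for the recession cone. The *support function* and the *barrier cone* of a nonempty convex set $C$ are
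$$\sigma_C(a):=\sup\{a^Tx:x\in C\},\qquad \operatorname{bar}C:=F(\sigma_C).$$
(The opposite sign is used in [13]; this affects none of the statements.) Faces are nonempty, convex cones contain the origin, and finite sets are countable. An $F_\sigma$ set is a countable union of closed sets. For other terminology see [9].

Let $M$ be an affine set. A *minorant of $h$ on $M$* is an affine function $\ell:M\to\mathcal R$ with $\ell\le h$ on $M$. It is *extendable* if it is the restriction of a minorant of $h$ on $\mathcal R^n$. A point $u\in F(h)$ is a *stable point* of $h$ if every minorant of $h$ on every affine set containing $u$ is extendable. We denote the set of stable points by $\operatorname{st}h$.

In [11] and [13] the definition speaks of an affine set that meets the vertical line over $u$ and misses the strict epigraph, and of a hyperplane through this set that also misses the strict epigraph. These are the graphs of $\ell$ and of its extension, so the two definitions agree. Taking $M=\{u\}$ shows that $h$ has a subgradient at each stable point.

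Our starting points are the following results of [11] and [12], both discussed in [13].

**THEOREM 1.1.** *a) For every convex function $h$ we have $\operatorname{ri}F(h)\subseteq\operatorname{st}h$. If $h$ is polyhedral, then $\operatorname{st}h=F(h)$.*

*b) Let $A$ be a matrix, $C$ a closed convex set and $P$ a polyhedron. If $A^T\operatorname{bar}P$ meets $\operatorname{ri}(\operatorname{bar}C)$, then $AC+P$ is closed.*

Part a) does not account for all stable points. On the disc $x_1^2+(x_2-1)^2\le1$ let $h(x):=x_1^2/x_2$, with $h(0):=0$. The minorants $\alpha x_1-\alpha^2x_2/4$ have every possible slope along the tangent line at the origin, and all other lines through the origin meet the interior of the disc. So the origin is stable. Can a convex function on the disc be stable at every boundary point? We will see that its stable boundary points are always countable, and that every countable subset of the circle occurs.

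A nonempty family $\mathcal G$ of faces of a convex set is an *upper family* if every face that contains a member of $\mathcal G$ belongs to $\mathcal G$. Our main result is

**THEOREM 1.2.** *Let $D$ be a nonempty convex $F_\sigma$ set in $\mathcal R^n$, and let $U\subseteq D$. The following statements are equivalent:*

*a) $U=\operatorname{st}h$ for some convex function $h$ with $F(h)=D$,*

*b) $U=\operatorname{st}h$ for some closed convex function $h$ with $F(h)=D$,*

*c) $U=\bigcup\{\operatorname{ri}G:G\in\mathcal G\}$ for a countable upper family $\mathcal G$ of faces of $D$.*

*Suppose that they hold. If $D$ is compact and $\varepsilon>0$, then $h$ in b) can be chosen with $|h|\le\varepsilon$ on $D$. If $D$ is semialgebraic, then $h$ in a) or b) can be chosen semialgebraic if and only if $\mathcal G$ is finite.*

The domain of a closed function is the union of its level sets, so the $F_\sigma$ assumption is forced by b). Theorem 3.2 gives the answer for arbitrary convex domains.

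The closest earlier results known to us concern cones. By Mirkil's theorem [8], a convex cone has only closed linear images exactly when it is polyhedral. Equivalently, the indicator function of a closed convex cone is stable at the origin exactly when the cone has finitely many faces. Klee [6] showed that a closed convex set has only closed linear images exactly when it has no flat asymptotes. Martínez-Legaz, Noll and Sosa [7] extended Mirkil's criterion to sums of a compact set and a closed convex cone. Theorem 4.1 is the counterpart for arbitrary closed convex sets, with countably many faces in place of finitely many.

In another direction, Ernst and Théra [4] study the necessity of interiority conditions when all functions are to be covered, while we look for the best function on a given domain. Facial reduction [2], [10] obtains duality by passing to a smaller face, whereas our domain stays fixed.

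Section 2 proves the necessity of c), and Section 3 contains the construction. In Section 4 we describe how far the relative interior in Theorem 1.1 b) can be enlarged. Section 5 treats Lagrange multipliers.

## 2 Stable faces

In this section we show that only countably many faces of the domain can contain a stable point.

We use the following facts from [9, Section 18]. The relative interiors of the faces of a convex set $D$ partition $D$, and each relatively open convex subset of $D$ lies in one of them. A face that meets the relative interior of a convex subset of $D$ contains this subset. Every face $G$ satisfies $G=D\cap\operatorname{aff}G$.

A nonempty set $U\subseteq D$ is called *saturated in $D$* if
$$(1-t)u+tw\in U\qquad(u\in U,\ w\in D,\ 0\le t<1).$$
A saturated set is convex.

**LEMMA 2.1.** *A set $U$ is saturated in $D$ if and only if it is the union of the relative interiors of an upper family of faces. This family consists of the faces that meet $U$. It is countable if and only if $U$ is the convex hull of a countable set.*

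*Proof.* Let $U$ be saturated, and let a face $G$ contain a point $u\in U$. Every point of $\operatorname{ri}G$ has the form $(1-t)u+tw$ with $w\in G$ and $0\le t<1$. Hence $\operatorname{ri}G\subseteq U$. Thus $U$ is the union of the relative interiors of the faces that meet it, and these faces form an upper family.

Conversely, let $U$ come from an upper family $\mathcal G$, and let $u\in\operatorname{ri}G$ with $G\in\mathcal G$. The open segment from $u$ to another point of $D$ lies in the relative interior of a face. This face contains $u$, hence $G$, so it belongs to $\mathcal G$.

Each set $\operatorname{ri}G$ is the convex hull of a countable dense subset of itself. So a countable family makes $U$ the convex hull of a countable set. On the other hand, if $U=\operatorname{conv}X$ with $X$ countable, then $U$ is covered by the countably many sets $\operatorname{ri}(\operatorname{conv}Y)$, where $Y\subseteq X$ is finite. Each of them lies in the relative interior of a single face. □

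The next lemma is the classical step in the proof of the Hahn–Banach theorem.

**LEMMA 2.2.** *Let $M$ be a hyperplane of an affine set $M'$. Suppose that $F(h)\cap M'$ has points strictly on both sides of $M$. Then every minorant $\ell$ of $h$ on $M$ extends to a minorant on $M'$.*

*Proof.* Write $M'=M+\mathcal Rd$. For $x,y\in M$ and $s,t>0$, convexity gives
$$\frac{\ell(y)-h(y-sd)}{s}\le\frac{h(x+td)-\ell(x)}{t}.$$
Each side is finite for some choice of its variables, so a real number $\alpha$ separates all left sides from all right sides. Take $x+td\mapsto\ell(x)+\alpha t$ as the extension. □

**LEMMA 2.3.** *The set $\operatorname{st}h$ is saturated in $F(\operatorname{cl}h)$, and hence also in $F(h)$.*

*Proof.* It is nonempty by Theorem 1.1 a). Let $u\in\operatorname{st}h$ and $w\ne u$, and let $x$ lie in the open segment $(u,w)$.

First suppose that $w\in F(h)$. Let $\ell$ be a minorant on an affine set $M\ni x$. If $u\in M$, then $\ell$ is extendable. Otherwise $u$ and $w$ lie on opposite sides of $M$ in $\operatorname{aff}(M\cup\{u\})$. By Lemma 2.2, $\ell$ extends to this affine set, and then to $\mathcal R^n$. So $x$ is stable.

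Now suppose only that $w\in F(\operatorname{cl}h)$. By the first case it is enough to show that $(u,w)\subseteq F(h)$. Assume that $x\notin F(h)$. On the line $M$ through $u$ and $w$ take the affine function $\nu$ with $\nu(x)=0$ and $\nu(w)=1$. Then $\nu\le0$ on $F(h)\cap M$. If $\ell$ is a minorant on $M$, then so is $\ell+t\nu$ for every $t\ge0$. All these minorants are extendable, so $(\operatorname{cl}h)(w)=+\infty$, a contradiction. □

Let $G$ be a face of $F(h)$. A minorant $\ell$ of $h$ on $\operatorname{aff}G$ is *tight* if it equals $h$ at some point of $\operatorname{ri}G$. Let $E(G,\ell)$ be the convex set of those minorants on $\mathcal R^n$ that extend $\ell$. Its dimension is at most $n-\dim G$. We call the face $G$ *full* if
$$\dim E(G,\ell)=n-\dim G\quad\text{for every tight }\ell.$$

The next proof follows the idea behind the classical fact that a convex body has only countably many points with a full-dimensional normal cone; compare [1].

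**LEMMA 2.4.** *Only countably many faces of $F(h)$ are full.*

*Proof.* Let $\pi(z)$ be the unique minimizer of $(\operatorname{cl}h)(x)+\|x-z\|^2/2$. This proximal mapping is continuous, and $\pi(u+a)=u$ whenever $a$ is a subgradient of $h$ at $u$; see [9, Section 31]. The sets $\pi^{-1}(\operatorname{ri}G)$ are pairwise disjoint Borel sets. It therefore suffices to prove that $\pi^{-1}(\operatorname{ri}G)$ has positive Lebesgue measure when $G$ is full.

After a translation, $V:=\operatorname{aff}G$ is a linear subspace. The restriction $h|_V$ has domain $G$, and agrees with its closure on $\operatorname{ri}G$. Let $\pi_V:V\to V$ be the proximal mapping of this closure. The set $O:=\pi_V^{-1}(\operatorname{ri}G)$ is open in $V$. It is nonempty, because $h|_V$ has subgradients on $\operatorname{ri}G$.

For $z\in O$ put $u:=\pi_V(z)$. Then
$$\ell(x):=h(u)+(z-u)^T(x-u)\qquad(x\in V)$$
is a tight minorant. The gradients of the members of $E(G,\ell)$ are subgradients of $h$ at $u$, and have the form $z-u+y$ with $y\in V^\perp$. As $G$ is full, the vectors $y$ that occur form a set with nonempty interior in $V^\perp$. For each of them $\pi(z+y)=u\in\operatorname{ri}G$.

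Thus the section of $\pi^{-1}(\operatorname{ri}G)$ over every $z\in O$ has positive measure in $V^\perp$. (A zero-dimensional space has measure one.) Fubini's theorem completes the proof. □

**LEMMA 2.5.** *A face $G$ of $F(h)$ is full in each of the following cases:*

*a) $G$ contains a stable point,*

*b) $G=H\cap F(h)$ for a supporting hyperplane $H$ of $F(h)$, and every minorant on $H$ that equals $h$ at some point is extendable.*

*Proof.* Let $\ell$ be tight, and put $E:=E(G,\ell)$.

a) By stability there is a function $\ell_1\in E$. Suppose that $\dim E<n-\dim G$. Then all members of $E$ have the same slope in some direction $d$ that is not parallel to $\operatorname{aff}G$. Put $M:=\operatorname{aff}G+\mathcal Rd$.

Since $G=F(h)\cap\operatorname{aff}G$ is a face, $F(h)\cap M$ cannot have points strictly on both sides of $\operatorname{aff}G$. Changing the sign of $d$ if necessary, we have $F(h)\cap M\subseteq\operatorname{aff}G-\mathcal R_+d$. Therefore
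$$\ell_2(x+td):=\ell_1(x+td)+t\qquad(x\in\operatorname{aff}G,\ t\in\mathcal R)$$
is a minorant on $M$. As $M$ contains a stable point, $\ell_2$ extends to a member of $E$. Its slope in the direction $d$ differs from that of $\ell_1$, a contradiction.

b) The affine extensions of $\ell$ to $H$ form an affine space of dimension $n-1-\dim G$. Each of them is a minorant on $H$ and equals $h$ at some point. So restriction to $H$ maps $E$ onto this space.

Let $\nu$ be a nonconstant affine function that vanishes on $H$ and is nonnegative on $F(h)$. If $\ell_1\in E$, then $\ell_1-\nu\in E$, and the two have the same restriction to $H$. Hence $\dim E=n-\dim G$. □

**THEOREM 2.1.** *For every convex function $h$ on $\mathcal R^n$, the set $\operatorname{st}h$ is the union of the relative interiors of a countable upper family of faces of $F(h)$. If $h$ is semialgebraic, this family is finite.*

*Proof.* The first statement follows from Lemmas 2.1, 2.3, 2.4 and 2.5 a).

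Let $h$ be semialgebraic. Affine sets and affine functions in $\mathcal R^n$ are described by a fixed number of real parameters, so $\operatorname{st}h$ is semialgebraic by the Tarski–Seidenberg theorem. Two points lie in the relative interior of the same face exactly when they coincide or the segment between them can be prolonged in $F(h)$ at both ends. This is a semialgebraic equivalence relation on $\operatorname{st}h$. By definable choice [3, Chapter 6], it has a semialgebraic set of representatives. This set is countable, and a countable semialgebraic set is finite. □

## 3 Prescribed stable points

We carry out the construction for sublinear functions, and then obtain Theorem 1.2 by homogenization. Sublinear functions vanish at the origin.

**LEMMA 3.1.** *Let $p$ be sublinear. A point $u\in F(p)$ is stable if and only if every linear minorant of $p$ on every linear subspace containing $u$ extends to a linear minorant on $\mathcal R^n$.*

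*Proof.* An affine extension of a linear function is linear, which gives the necessity.

For the converse let $\ell$ be a minorant on an affine set $M\ni u$. If $0\notin M$, then $0$ and $2u$ lie on opposite sides of $M$ in its linear hull. By Lemma 2.2 we may therefore assume that $M$ is a subspace. Then $\ell(0)\le0$, and $\ell-\ell(0)\le p$ on $M$ by homogeneity. Extend this linear function and add $\ell(0)$. □

**LEMMA 3.2.** *Every convex $F_\sigma$ cone $B$ has the form $\mathcal R_+K$, where $K$ is a compact convex set containing the origin. If $B$ is semialgebraic, then $K$ can be chosen semialgebraic.*

*Proof.* Write $B$ as the union of compact sets $Y_1,Y_2,\dots$. Choose $\lambda_k>0$ so that $\lambda_kY_k$ lies within distance $1/k$ of the origin. The set $\{0\}\cup\bigcup_k\lambda_kY_k$ is compact, and we take its convex hull.

In the semialgebraic case, the unit vectors of $B$ form a finite union of locally closed semialgebraic sets $Y_k$. Take the convex hull of the origin and the compact sets
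$$\bigl\{\min\{1,\operatorname{dist}(y,(\operatorname{cl}Y_k)\setminus Y_k)\}\,y:\ y\in\operatorname{cl}Y_k\bigr\}.$$
Here and below, the distance to the empty set is $+\infty$. □

The *gauge* of such a set $K$ is $q(x):=\inf\{t>0:x\in tK\}$. It is closed and sublinear, it is positive away from the origin, and it satisfies $F(q)=\mathcal R_+K$ and $K=\{x:q(x)\le1\}$.

In the next theorem $K$ is pushed outwards over each prescribed face. The displacement decreases like a square root towards the boundary of the face, and its size tends to zero along the list of faces.

**THEOREM 3.1.** *Let $K$ be a compact convex set containing the origin, with gauge $q$, and let $B:=\mathcal R_+K$. Let $U$ be saturated in $B$ and meet only countably many faces, and let $\varepsilon>0$. There is a compact convex set $K'$ with $K\subseteq K'\subseteq(1+\varepsilon)K$ whose gauge $p$ has the following properties:*

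*a) $p=q$ on $B\setminus U$, and $p<q$ on $U\setminus\{0\}$,*

*b) the directional derivative $p'(w;u-w)$ is $-\infty$ for all $u\in U$ and all nonzero $w\in B\setminus U$,*

*c) $U\subseteq\operatorname{st}p\subseteq U\cup\{0\}$.*

*If $K$ is semialgebraic and $U$ meets finitely many faces, then $p$ can be chosen semialgebraic.*

*Proof.* Let $G_1,G_2,\dots$ be the faces that meet $U$. They are convex cones, and $U$ is the disjoint union of their relative interiors. For nonzero $x\in\operatorname{aff}G_i$ put
$$\delta_i(x):=\min\left\{1,\ \frac{\operatorname{dist}(x,(\operatorname{aff}G_i)\setminus\operatorname{ri}G_i)}{\|x\|}\right\}.$$
This function is continuous, is constant along open rays, and is positive exactly at the nonzero points of $\operatorname{ri}G_i$. At these points define
$$\beta(x):=\varepsilon2^{-i}\sqrt{\delta_i(x)}.$$
For a set $I$ of indices let
$$X_i:=\{x\in(\operatorname{ri}G_i)\setminus\{0\}:q(x)\le1+\beta(x)\},\qquad T_I:=K\cup\bigcup_{i\in I}X_i.$$

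Every $T_I$ is compact. Indeed, it is contained in $(1+\varepsilon)K$. Suppose that points $x_k\in T_I$ converge to a point $x\notin K$. Since $q$ is closed, $q(x_k)\ge1+\eta$ for some $\eta>0$ and all large $k$. Then $\beta(x_k)\ge\eta$, so these points lie in finitely many of the sets $X_i$. Pass to a subsequence in a single $X_i$. We get $\delta_i(x)>0$, so $x\in\operatorname{ri}G_i$, and
$$q(x)\le\liminf q(x_k)\le1+\beta(x).$$
Thus $x\in X_i$.

Let $T$ be the set $T_I$ formed with all indices, and put $K':=\operatorname{conv}T$. This set is compact, and $K\subseteq K'\subseteq(1+\varepsilon)K$. Under the last assumption of the theorem, all these objects are semialgebraic. From the definition of $X_i$,
$$p(x)\le\frac{q(x)}{1+\beta(x)}\qquad(x\in U\setminus\{0\}).\tag{1}$$

a) The strict inequality follows from (1). Write a point of $K'\setminus U$ as a convex combination of points of $T$ with positive weights. As $U$ is saturated, none of these points lies in $U$, so all of them lie in $K$. Hence $K'\setminus U\subseteq K$, and $p=q$ on $B\setminus U$ by homogeneity.

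b) The open segment $(w,u)$ lies in some $\operatorname{ri}G_i$, and $w\in G_i$. Let $m$ be its midpoint, and put $x_t:=w+t(m-w)$. The face $G_i$ contains a ball of $\operatorname{aff}G_i$ about $m$, of radius $\rho>0$ say. By convexity it contains the ball of radius $t\rho$ about $x_t$, for $0<t\le1$. Consequently there is a $\kappa>0$ such that $\beta(x_t)\ge\kappa\sqrt t$ for all small $t>0$.

Using (1), the convexity of $q$, and $p(w)=q(w)>0$, we obtain
$$\frac{p(x_t)-p(w)}{t}\le\frac{q(m)-q(w)-\kappa q(w)/\sqrt t}{1+\kappa\sqrt t}\to-\infty\qquad(t\downarrow0).$$

c) By b), $p$ has no subgradient at a nonzero point of $B\setminus U$. This gives the second inclusion.

For the first, let $u\in U$, and let $\ell$ be a linear minorant of $p$ on a subspace $L\ni u$. Replacing $\ell$ by an extension of largest possible dimension, we may assume that it extends to no linear minorant on a larger subspace. If $\ell=0$ there is nothing to prove, as $p\ge0$.

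We first note that $G:=L\cap B$ is a face of $B$. Otherwise some segment of $B$ would cross $L$, and Lemma 2.2 would give a larger extension. (This step is a form of facial reduction [2].)

Next we claim that
$$\ell(w)<1\qquad(w\in K\cap L).\tag{2}$$
If (2) fails at $w$, then $w\ne0$ and $1\le\ell(w)\le p(w)\le q(w)\le1$. So $w\notin U$ by a). Since $\ell(w)=p(w)$ and $u\in L$, we have $p'(w;u-w)\ge\ell(u-w)$. This contradicts b).

Now let
$$I:=\{i:G_i\not\subseteq G\},\qquad C:=\operatorname{conv}T_I.$$
For $i\in I$ the set $\operatorname{ri}G_i$ misses the face $G$, so $T_I\cap G\subseteq K$. A point of $C\cap L$ lies in $G$, and is therefore a convex combination of points of $T_I\cap G$. Hence $C\cap L\subseteq K$.

By (2), the compact convex set $C$ misses the nonempty affine set $N:=\{x\in L:\ell(x)=1\}$. These two sets can be strongly separated [9, Corollary 11.4.2]. The separating linear function is constant on $N$, and $0\in C$. So it can be normalized to a linear function $\tilde\ell$ with $\tilde\ell=1$ on $N$ and $\tilde\ell<1$ on $C$. As $N$ spans $L$, we have $\tilde\ell=\ell$ on $L$.

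For $i\notin I$ the set $X_i$ is contained in $L$, and on it $\tilde\ell=\ell\le p\le1$. Thus $\tilde\ell\le1$ on $T$, and hence on $K'$. This means that $\tilde\ell\le p$. By Lemma 3.1 the point $u$ is stable. □

*Proof of Theorem 1.2.* The implication b)⇒a) is trivial. Theorem 2.1 gives a)⇒c), and the finiteness of $\mathcal G$ for semialgebraic $h$.

Assume c), and put
$$B:=\{(tx,t):x\in D,\ t\ge0\},\qquad\hat U:=\{(tu,t):u\in U,\ t>0\}.$$
Then $B$ is a convex $F_\sigma$ cone, and $\hat U$ is saturated in $B$. The faces of $B$ that meet $\hat U$ are the cones over the members of $\mathcal G$. Choose $K$ by Lemma 3.2, apply Theorem 3.1 to $\hat U$, and let $h(x):=p(x,1)$. This is a closed convex function with domain $D$, and
$$h'(w;u-w)=-\infty\qquad(u\in U,\ w\in D\setminus U).\tag{3}$$
So no point of $D\setminus U$ is stable.

A minorant of $h$ on an affine set $M$ that meets $U$ is a minorant of $p$ on $M\times\{1\}$. This affine set contains a stable point of $p$. Extend the minorant to $\mathcal R^{n+1}$, and restrict it to $\mathcal R^n\times\{1\}$. Hence $\operatorname{st}h=U$.

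If $D$ is semialgebraic and $\mathcal G$ is finite, the construction gives a semialgebraic $h$. If $D$ is compact, take $K:=\operatorname{conv}(\{0\}\cup(D\times\{1\}))$. Then $1/(1+\varepsilon)\le h\le1$ on $D$, and $h-1$ is the required function. □

A convex set with countably many faces is an $F_\sigma$ set, being the union of their relative interiors. So Theorems 1.2 and 2.1 give

**COROLLARY 3.1.** *a) A nonempty convex set is the domain of a convex function that is stable at all its points if and only if it has countably many faces. The function can then be chosen closed.*

*b) A point of a convex $F_\sigma$ set $D$ is stable for some convex function with domain $D$ if and only if it lies in only countably many faces of $D$.* □

For example, let $\mathrm{PSD}_d$ be the cone of $d$ by $d$ real symmetric positive semidefinite matrices. The faces containing a matrix $X$ correspond to the subspaces of $\ker X$. Hence no convex function with domain $\mathrm{PSD}_d$ is stable at a matrix of rank less than $d-1$. The possible sets of stable points consist of the positive definite matrices, together with the matrices whose kernel belongs to a prescribed countable set of lines.

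For arbitrary domains one further condition appears.

**THEOREM 3.2.** *Let $D$ be a nonempty convex set, and let $U\subseteq D$. Then $U=\operatorname{st}h$ for some convex function $h$ with $F(h)=D$ if and only if $U$ is the convex hull of a countable set and is saturated in some convex $F_\sigma$ set $D'\supseteq D$.*

*Proof.* For the necessity take $D':=F(\operatorname{cl}h)$, and use Lemmas 2.1 and 2.3 and Theorem 2.1.

For the converse, Lemma 2.1 and the proof of Theorem 1.2 give a function $h_1$ with domain $D'$ that satisfies $\operatorname{st}h_1=U$ and (3). Let $h:=h_1$ on $D$, and $h:=+\infty$ elsewhere. By (3), no point of $D\setminus U$ is stable for $h$.

Let $\ell$ be a minorant of $h$ on an affine set $M$ containing a point $u\in U$. For $w\in M\cap D'$ and $0\le t<1$, the point $(1-t)u+tw$ lies in $U\subseteq D$. Therefore
$$\ell((1-t)u+tw)\le(1-t)h_1(u)+th_1(w).$$
Letting $t\to1$ shows that $\ell$ is a minorant of $h_1$ on $M$. It extends to a minorant of $h_1$ on $\mathcal R^n$, and $h_1\le h$. □

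We close the section with two examples that show the limits of Theorem 1.2.

*The $F_\sigma$ assumption cannot be dropped from c)⇒a).* Let $Z$ be a countable dense subset of the unit circle. Let $D$ be the cylinder over the closed unit disc, with the points $(z,t)$, $z\in Z$, $t\ne0$, removed. Let $U$ be the union of the open cylinder and $Z\times\{0\}$. Then c) holds. If $U$ is saturated in a convex set $D'\supseteq D$, then a point $z$ of the circle satisfies $(z,1)\in D'$ exactly when $z\notin Z$. By Baire's theorem $D'$ is not an $F_\sigma$ set. So, by Theorem 3.2, $U$ is not the set of stable points of any convex function with domain $D$.

*The function cannot always be chosen continuous on $D$, even for compact $D\subseteq\mathcal R^3$.* Let $S_N$ be the set of sums of at most $N$ distinct numbers from $3^{-1},3^{-2},\dots$. This set is countable and compact. Put
$$\gamma(\theta):=(\cos\theta,\sin\theta,1),\qquad D:=\operatorname{conv}\Bigl(\{0\}\cup\bigcup_{N\ge1}N^{-1}\gamma(S_N)\Bigr).$$
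The set $D$ is compact, and it has countably many faces by Lemma 2.1. So it is the domain of a closed convex function that is bounded on $D$ and stable everywhere.

Suppose that a convex function $h$ with domain $D$ is continuous on $D$ and stable at the origin. For $\theta\in S_N$ the number
$$s(\theta):=h'(0;\gamma(\theta))=\inf_{0<t\le1/N}\frac{h(t\gamma(\theta))-h(0)}{t}$$
is finite, because $h$ has a subgradient at the origin. As an infimum of continuous functions, $s$ is upper semicontinuous on each $S_N$. Starting from $\theta_0:=0$, we can thus choose $k_1<k_2<\dots$ so that
$$\theta_N:=\theta_{N-1}+3^{-k_N}\quad\text{satisfies}\quad s(\theta_N)\le s(\theta_{N-1})+2^{-N}.$$
Let $\theta:=\lim\theta_N$. Every subgradient $a$ at the origin satisfies $a^T\gamma(\theta_N)\le s(0)+1$, and so $a^T\gamma(\theta)\le s(0)+1$.

On the other hand, $\theta$ lies in no $S_N$, and $\gamma(\theta)$ spans an extreme ray of the circular cone containing $D$. Hence the line $\mathcal R\gamma(\theta)$ meets $D$ only at the origin. By stability, $a^T\gamma(\theta)$ takes every real value as $a$ runs over the subgradients. This is a contradiction.

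## 4 Closed linear images

In this section we identify the largest set that can replace $\operatorname{ri}(\operatorname{bar}C)$ in Theorem 1.1 b), and determine its possible forms. The equivalence of a) and b) in the following lemma is a homogeneous version of [13, Theorem 3.1].

**LEMMA 4.1.** *Let $C$ be a nonempty closed convex set, and let $a\in\operatorname{bar}C$. The following statements are equivalent:*

*a) $a\in\operatorname{st}\sigma_C$,*

*b) $AC$ is closed for every matrix $A$ such that $a$ lies in the image space of $A^T$,*

*c) $AC+P$ is closed for every matrix $A$ and every nonempty polyhedron $P$ such that $a\in A^T\operatorname{bar}P$.*

*Proof.* Let $L$ be the image space of $A^T$. A vector $z$ belongs to $\operatorname{cl}(AC)$ exactly when
$$z^Ty\le\sigma_C(A^Ty)\quad\text{for all }y.\tag{4}$$
Such a vector is orthogonal to $\ker A^T$, so $A^Ty\mapsto z^Ty$ is a linear minorant of $\sigma_C$ on $L$. Every linear minorant on $L$ arises in this way. The linear minorants on $\mathcal R^n$ are given by the points $x\in C$, and $x$ extends $z$ exactly when $Ax=z$. By Lemma 3.1, a) and b) are equivalent. The choice $P=\{0\}$ gives c)⇒b).

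For b)⇒c), call $y$ *good* for a closed convex set $X$ if $y\in\operatorname{bar}X$ and b) holds for the pair $X,y$. Directly from the definition, if $A^Ty$ is good for $X$, then $AX$ is closed and $y$ is good for $AX$.

Let $y$ be good for $X$, and let $y^Tr\le0$. We claim that $X+\mathcal R_+r$ is closed. If $-r\notin\operatorname{rec}X$, this follows from [9, Corollary 9.1.2]. Otherwise $y^Tr=0$, and $X+\mathcal R_+r=X+\mathcal Rr$. This set is closed, because the orthogonal projection of $X$ onto $r^\perp$ is closed. Applying the claim also to the linear images of $X$ that occur in b), we see that $y$ is good for $X+\mathcal R_+r$.

Now let $a=A^Ty$ with $y\in\operatorname{bar}P$. Write $P=Q+\sum_j\mathcal R_+r_j$, where $Q$ is a polytope and $y^Tr_j\le0$. Adding the rays one at a time shows that $AC+\sum_j\mathcal R_+r_j$ is closed. Adding the compact set $Q$ preserves closedness. □

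**THEOREM 4.1.** *Let $B$ be a convex cone in $\mathcal R^n$.*

*a) Suppose that $B$ is an $F_\sigma$ set. A set $U$ equals $\operatorname{st}\sigma_C$ for some closed convex set $C$ with $\operatorname{bar}C=B$ if and only if $U$ is the union of the relative interiors of a countable upper family of faces of $B$, and $U\ne B\setminus\{0\}$.*

*b) The cone $B$ is the barrier cone of a closed convex set with only closed linear images if and only if $B$ has countably many faces. Equivalently, $B$ is generated by a countable set.*

*c) The set in b) can be chosen semialgebraic if and only if $B$ is semialgebraic and has finitely many faces.*

*Proof.* By Lemma 2.3 and homogeneity, a sublinear function is stable at the origin exactly when it is stable on its whole domain.

a) In view of Theorem 2.1, for the necessity we only have to exclude $U=B\setminus\{0\}$. Suppose that all nonzero points of $B$ are stable, and let $A$ be any matrix. If the image space of $A^T$ contains such a point, then $AC$ is closed. Otherwise (4) shows that the convex set $AC$ is dense in the image space of $A$, and hence equal to it. By Lemma 4.1 the origin is stable too.

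For the sufficiency take $p$ from Lemma 3.2 and Theorem 3.1. It is the support function of the closed convex set
$$C:=\{x:a^Tx\le1\ (a\in K')\},$$
and $U\subseteq\operatorname{st}p\subseteq U\cup\{0\}$. If the origin is stable, then $B=\operatorname{st}p\subseteq U\cup\{0\}$, and so $U=B$. In either case $\operatorname{st}p=U$.

b) By Lemma 4.1, all linear images of $C$ are closed exactly when $0\in\operatorname{st}\sigma_C$, that is, when $\operatorname{st}\sigma_C=\operatorname{bar}C$. Apply Theorem 2.1, and part a) with $U=B$. The last sentence follows from Lemma 2.1.

c) The set $C$ is semialgebraic exactly when $\sigma_C$ is. Use the semialgebraic statements of Theorem 2.1, Lemma 3.2 and Theorem 3.1. □

Thus every closed convex set whose barrier cone is the closed circular cone in $\mathcal R^3$ has a nonclosed linear image. In contrast, the vectors $\gamma(0),\gamma(1),\gamma(1/2),\gamma(1/3),\dots$ generate a closed nonpolyhedral cone, and this cone is the barrier cone of a set with only closed linear images. By [7, Theorem 2], no such set is the sum of a compact set and a closed convex cone.

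The continuous sets of Gale and Klee [5] are classical examples with only closed linear images. The barrier cone of such a set has at most one face other than $\{0\}$.

## 5 Lagrange duality

The weak Slater condition of [13] requires a feasible point in the relative interior of the nonpolyhedral constraint set. We now ask whether a suitable objective function can make this requirement unnecessary.

For a convex function $f$ consider the program
$$(LP):\qquad\inf\ f(x)+c^Tx,\quad Ax=b,$$
with optimal value $v_{LP}$. When $v_{LP}$ is finite, a *Lagrange multiplier* is a vector $y$ such that
$$f(x)+c^Tx+y^T(Ax-b)\ge v_{LP}\qquad(x\in\mathcal R^n).$$
Such a vector exists exactly when the Lagrange dual program attains the value $v_{LP}$.

Put $M:=\{x:Ax=b\}$. The affine functions that vanish on $M$ are the functions $y^T(Ax-b)$. So a multiplier exists exactly when the minorant $v_{LP}-c^Tx$ of $f$ on $M$ is extendable. Moreover, if $M$ meets $F(f)$, then every minorant on $M$ is obtained from one of this form by subtracting a nonnegative constant.

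It follows that $u\in F(f)$ is stable exactly when the feasibility of $u$ guarantees a multiplier for all $A,b,c$ with $v_{LP}$ finite. Theorem 2.1 therefore limits every condition of this kind to countably many faces.

**THEOREM 5.1.** *For a nonempty convex set $D$ in $\mathcal R^n$ the following statements are equivalent:*

*a) $D$ has countably many faces,*

*b) there is a convex function $f$ with domain $D$ such that $(LP)$ has a Lagrange multiplier for all $A,b,c$ with $v_{LP}$ finite,*

*c) there is a closed convex function $r$ with domain $D$ such that $f=f_0+r$ has the property in b) for every finite convex function $f_0$ on $\mathcal R^n$.*

*If $D$ is compact and $\varepsilon>0$, then $r$ in c) can be chosen with $|r|\le\varepsilon$ on $D$.*

*Proof.* The property in b) says that $\operatorname{st}f=D$. So a) and b) are equivalent by Corollary 3.1, and c)⇒b) is trivial.

Assume a), and take $r$ from Theorem 1.2 with $U=D$. Let $\ell$ be a minorant of $f_0+r$ on an affine set $M$ that meets $D$. The function $\ell-f_0$ is finite and concave on $M$. By Fenchel's theorem [9, Theorem 31.1], there is an affine function $m$ with $\ell-f_0\le m\le r$ on $M$. Extend $m$ to a minorant of $r$, and extend $\ell-m$ to a minorant of $f_0$. Their sum extends $\ell$. □

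When there are uncountably many exposed faces, a single equation already causes the failure.

**THEOREM 5.2.** *Let $f$ be a convex function on $\mathcal R^n$. All but countably many exposed faces $G$ of $F(f)$ have the following property. For every supporting hyperplane $H=\{x:a^Tx=b\}$ of $F(f)$ with $H\cap F(f)=G$, there is a vector $c$ such that the program*
$$\inf\ f(x)+c^Tx,\quad a^Tx=b$$
*has an optimal solution but no Lagrange multiplier.*

*Proof.* By Lemma 2.4 we may suppose that $G$ is not full. By Lemma 2.5 b), some minorant $\ell$ of $f$ on $H$ equals $f$ at a point $u$ and is not extendable. Write $\ell(x)=v-c^Tx$ on $H$. Then $u$ is optimal and the optimal value is $v$. A multiplier would give an extension of $\ell$. □

In particular, let $f$ be any convex function with domain $\mathrm{PSD}_d$, where $d\ge2$. For all but countably many lines $\mathcal Rz$ in $\mathcal R^d$, some linear perturbation of $f$ attains its minimum under the constraint $z^TXz=0$ without having a multiplier.

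**Conclusion.** We described all sets of stable points of convex functions in finite dimensions. On convex $F_\sigma$ domains they correspond to the countable upper families of faces, and for semialgebraic data to the finite ones. The same countability condition characterizes the barrier cones of closed convex sets without asymptotes, and the domains on which one added convex term provides multipliers for all linear equality constraints. The last example of Section 3 shows that continuity of this term imposes a further restriction on the domain. We have not determined which compact convex sets satisfy it.
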